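\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{defn}[equation]{Definition}
\newtheorem{exa}[equation]{Example}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\bigskip}
\newcommand{\R}{{\mathbf R}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\Ctwo}{{\mathcal C}^{(2)}}
\newcommand{\e}{\epsilon}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\OO}{\mathrm{O}}

\begin{document}
\title{Parabolas and Goldstein subgradients: \\ a short proof for piecewise smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewis and Pirani proved that a continuous, piecewise twice continuously differentiable function is not Goldstein flat at a minimizer where it grows quadratically and its active gradients form a regular list. We give a short, self-contained proof of this theorem. Their topological study of the selection regions and their construction of a manifold are replaced by the intermediate value theorem, one linear system, and two Taylor expansions. The argument also gives a sharp constant and works under a weaker regularity condition.
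\end{abstract}
\medskip

\noindent{\bf Key words:} Goldstein subgradients, quadratic growth, piecewise smooth, continuous selection, parabolic expansion
\medskip

\noindent{\bf AMS Subject Classification:} 90C56, 49J52

\section{Introduction: growth and averaged gradients}
Fast local convergence of a minimization algorithm usually depends on how the objective grows around the solution. For a function $f$ on a Euclidean space $\X$, with local minimizer $\bar x$, the familiar requirement is {\em quadratic growth}: for some constant $\kappa > 0$,
\begin{equation} \label{quadratic}
f(x) ~\ge~ f(\bar x) + \kappa |x-\bar x|^2 \qquad \mbox{for all $x$ near $\bar x$.}
\end{equation}

Nonsmooth methods descending from Goldstein's work \cite{goldstein}, such as those of \cite{zhang,davis-jiang}, step along convex combinations of gradients collected near the current iterate. Cancellation can make such a combination very short, even when (\ref{quadratic}) holds. Kong and Lewis \cite{kong-lewis} introduced a growth condition that limits this cancellation. Lewis and Pirani \cite{lewis-pirani} named its failure ``Goldstein flatness'', and their main theorem excludes flatness for piecewise smooth functions with quadratic growth and regular gradients. One of their examples shows the mechanism on which our proof rests.

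\begin{exa}[Testing gradients along a parabola] \label{parabola} \mbox{} \\
{\rm
The function $f(x) = x_1^2 + 2|x_1^2 - x_2|$ on $\R^2$, from \cite[Example 1.3]{lewis-pirani}, has gradients of two kinds: $(6x_1,-2)$ and $(-2x_1,2)$. Consider points $x = (\tau,0) + \oo(\tau)$ as $\tau \downarrow 0$. The inner products of the two kinds of gradient with $(1,0)$ have opposite signs, and so give no lower bound for convex combinations. However, the inner products with $(1,2\tau)$, the velocity of the parabola $\tau \mapsto (\tau,\tau^2)$, are both $2\tau + \oo(\tau)$. Every convex combination therefore has norm at least $2\tau + \oo(\tau)$.
}
\end{exa}

\subsection*{Contributions}
We prove \cite[Theorem 7.2]{lewis-pirani}, restated below as Theorem \ref{main}, by showing that the calculation in Example \ref{parabola} always works. Near any ray from $\bar x$, continuity forces the active pieces to have the same slope along the ray. Regularity then lets us bend the ray into a parabola along which they also have the same second derivative. Quadratic growth bounds these two numbers, and the same two numbers govern the gradients. The proof uses only calculus and linear algebra, and relies on no cited result.

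\subsection*{Organization}
Section \ref{sec-flat} defines Goldstein flatness and compares our argument with earlier work. Section \ref{sec-selections} finds the common slope, and Section \ref{sec-regular} solves the linear system that determines the parabola. Section \ref{sec-main} proves the theorem, and then notes how little of the regularity assumption was needed.

\section{Goldstein flatness and earlier work} \label{sec-flat}
We write $B_\e(x)$ for the closed ball of radius $\e$ about $x$.

\begin{defn}[{\cite[Definition 2.2]{lewis-pirani}}] \label{def-flat}
{\rm
A function $f \colon \X \to \R$ is {\em Goldstein flat} at $\bar x$ if we can find a unit vector $d$, positive numbers $\tau_r \downarrow 0$, radii $\e_r = \oo(\tau_r)$, and vectors
\begin{equation} \label{averages}
y_r ~\in~ \mathrm{conv} \big\{ \nabla f(x) : x \in B_{\e_r}(\bar x + \tau_r d),~ f \mbox{ differentiable at } x \big\}
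\end{equation}
with $|y_r| < \e_r$ for $r = 1,2,\ldots$.
}
\end{defn}

\noindent
For locally Lipschitz $f$, the absence of flatness is equivalent to linear growth of the Goldstein modulus of \cite{kong-lewis}: see \cite[Appendix B]{lewis-pirani}. Building on Davis and Jiang \cite{davis-jiang}, Kong and Lewis established this growth for finite maxima of $\Ctwo$-smooth functions, assuming quadratic growth, affinely independent active gradients, and nondegeneracy.

For general continuous selections, the only earlier proof that we know is that of Lewis and Pirani. They divide a neighborhood of $\bar x$ into regions according to the order of the values of the pieces. Using a separation argument, the implicit function theorem, and approximate convexity, they show that the relevant regions are connected and are the closures of their interiors, so that $f$ agrees with a single piece on each \cite[Sections 5 and 6]{lewis-pirani}. They then construct a manifold on which certain pieces coincide, choose a curve in it tangent to $d$, and prove that this curve lies in every region approaching $\bar x$ in the direction $d$ \cite[Section 7]{lewis-pirani}. We need none of these steps. Once the active pieces agree to second order along a curve, it does not matter which of them $f$ selects.

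Several of our ingredients are borrowed. From \cite{lewis-pirani} we take the idea of pairing gradients with the velocity of a curve tangent to $d$, and the sorting argument in Lemma \ref{equalize}. A common slope and second derivative also appear in their treatment of piecewise linear-quadratic functions \cite[Appendix D]{lewis-pirani}, where a straight ray suffices. Gebken \cite[Lemma 3]{gebken} compares the Taylor expansions of the pieces and of their gradients along rays, under a convexity-type assumption. Expansion along parabolas is a classical tool for second-order optimality conditions, developed by Ben-Tal and Zowe \cite{bental-zowe}.

\section{Continuous selections} \label{sec-selections}
Consider $\Ctwo$-smooth functions $f_i \colon \X \to \R$, for $i \in [n] = \{1,\ldots,n\}$, and a continuous function $f \colon \X \to \R$. An index $i$ is {\em active} at $x$ if $f_i(x) = f(x)$. We call $f$ a {\em continuous selection} of the {\em pieces} $f_i$ around a point if some index is active at each nearby point. Such functions are Lipschitz around that point, although we will not use this. The next two lemmas are versions of standard facts: see \cite[Chapter 4]{scholtes}, and for the first also \cite[Proposition 4.4]{lewis-pirani}.

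\begin{lem}[Active derivatives] \label{active}
Suppose that $f$ is a continuous selection of the pieces $f_i$ around $x$, and is differentiable at $x$. Then for each $v \in \X$, some index $i$ active at $x$ satisfies $\ip{\nabla f(x)}{v} = \ip{\nabla f_i(x)}{v}$.
\end{lem}

\pf
Some index $i$ is active at $x + v/k$ for infinitely many integers $k>0$, and hence, by continuity, at $x$. The corresponding difference quotients of $f$ and $f_i$ coincide, and so do their limits.
\finpf

\begin{lem}[Common slope] \label{slope}
Suppose that $f$ is a continuous selection around $0$ of pieces $f_i$ that all vanish at $0$. Then for each $d \in \X$ there is a number $a$ such that, for all small $\tau > 0$ and all $u$ near $d$, every index $i$ active at $\tau u$ satisfies $\ip{\nabla f_i(0)}{d} = a$.
\end{lem}

\pf
Set $a_i = \ip{\nabla f_i(0)}{d}$, and choose $\eta > 0$ so small that any two of the intervals $U_i = (a_i - \eta, a_i + \eta)$ are equal or disjoint. As $\tau \downarrow 0$ and $u \to d$ we have $f_i(\tau u)/\tau \to a_i$. Hence, for small $\delta > 0$, we have $f_i(\tau u)/\tau \in U_i$ for every $i$ and every pair $(\tau,u)$ in the convex set $(0,\delta) \times B_\delta(d)$. On this set, the continuous function $f(\tau u)/\tau$ takes its values in $\bigcup_i U_i$, and so, by the intermediate value theorem, in just one of the intervals. Let $a$ be the midpoint of that interval.
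\finpf

\section{Regular lists and a linear system} \label{sec-regular}
The hypothesis on the gradients is purely linear-algebraic.

\begin{defn}[{\cite[Definition 5.8]{lewis-pirani}}]
{\rm
Given vectors $g_1,\ldots,g_n \in \X$, call a permutation $\pi$ of $[n]$ {\em weakly feasible} if
\[
\ip{g_{\pi(1)}}{d} ~\ge~ \ip{g_{\pi(2)}}{d} ~\ge~ \cdots ~\ge~ \ip{g_{\pi(n)}}{d}
\]
for some $d \ne 0$. The list $g_1,\ldots,g_n$ is {\em regular} if, for each such $\pi$, any $\dim \X$ or fewer of the $n-1$ differences $g_{\pi(i+1)} - g_{\pi(i)}$ are linearly independent.
}
\end{defn}

\begin{lem}[Equalization] \label{equalize}
Consider a regular list $g_1,\ldots,g_n$, a nonzero vector $d$, and a nonempty set of the form $J = \{ i : \ip{g_i}{d} = a \}$. For any numbers $c_i$, there is a vector $w$ for which $\ip{g_i}{w} + c_i$ takes the same value for all $i \in J$.
\end{lem}

\pf
Relabel so that $\ip{g_1}{d} \ge \cdots \ge \ip{g_n}{d}$. The identity permutation is then weakly feasible, and $J$ is a block $\{k,\ldots,l\}$. The differences $g_{i+1} - g_i$, for $k \le i < l$, are orthogonal to $d$. There are fewer than $\dim \X$ of them, since otherwise, by regularity, they would include a basis of $\X$. By regularity again they are linearly independent, so the system
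\[
\ip{g_{i+1} - g_i}{w} ~=~ c_i - c_{i+1} \qquad (k \le i < l)
\]
has a solution $w$.
\finpf

\section{Parabolas and Goldstein flatness} \label{sec-main}
The first conclusion below is the theorem of Lewis and Pirani.

\begin{thm}[Regularity excludes Goldstein flatness] \label{main}
Let $f \colon \X \to \R$ be a continuous selection of $\Ctwo$-smooth functions $f_1,\ldots,f_n$ around a point $\bar x$ at which the quadratic growth condition (\ref{quadratic}) holds. If the gradients $\nabla f_i(\bar x)$, for $i$ active at $\bar x$, form a regular list, then $f$ is not Goldstein flat at $\bar x$. More precisely, for any unit vector $d$, positive numbers $\tau_r \downarrow 0$, radii $\e_r = \oo(\tau_r)$, and vectors $y_r$ satisfying (\ref{averages}),
\[
\liminf_{r \to \infty} \frac{|y_r|}{\tau_r} ~\ge~ 2\kappa.
\]
\end{thm}

\pf
Assume $\bar x = 0$ and $f(0) = 0$. Indices that are inactive at $0$ are inactive nearby, so we discard them. Write $g_i = \nabla f_i(0)$ and $H_i = \nabla^2 f_i(0)$. Take the number $a$ from Lemma \ref{slope}, and set $J = \{ i : \ip{g_i}{d} = a \}$. Lemma \ref{equalize} provides a vector $w$ and a number $b$ such that
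\begin{equation} \label{common}
\ip{g_i}{d} = a \qquad \mbox{and} \qquad \ip{g_i}{w} + \ip{H_i d}{d} = b \qquad \mbox{for all}~ i \in J.
\end{equation}

We first expand the values along the parabola $p(\tau) = \tau d + \frac{1}{2}\tau^2 w$. Taylor's theorem and (\ref{common}) give
\[
f_i\big(p(\tau)\big) ~=~ a\tau + \tfrac{1}{2} b \tau^2 + \oo(\tau^2) \qquad \mbox{for all}~ i \in J.
\]
For small $\tau > 0$, Lemma \ref{slope} shows that $f\big(p(\tau)\big)$ is one of these finitely many values. Quadratic growth therefore implies $a\tau + \frac{1}{2} b\tau^2 \ge \kappa\tau^2 + \oo(\tau^2)$. Thus either $a > 0$, or else $a = 0$ and $b \ge 2\kappa$. In both cases,
\begin{equation} \label{lower}
a + b\tau ~\ge~ 2\kappa\tau \qquad \mbox{for all small}~ \tau > 0.
\end{equation}

We next expand the gradients, and pair them with the velocity $v_r = d + \tau_r w$. Uniformly over $i \in J$ and $x \in B_{\e_r}(\tau_r d)$, we have
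\[
\nabla f_i(x) ~=~ g_i + H_i x + \oo(|x|) ~=~ g_i + \tau_r H_i d + \oo(\tau_r),
\]
and hence, by (\ref{common}),
\[
\ip{\nabla f_i(x)}{v_r} ~=~ a + b\tau_r + \oo(\tau_r).
\]
Since $\e_r/\tau_r \to 0$, Lemma \ref{slope} shows that, for large $r$, only indices in $J$ are active in this ball. By Lemma \ref{active}, the same uniform estimate then holds for all gradients of $f$ in the ball, and hence for their convex combinations. Using (\ref{lower}), we obtain
\[
|y_r|\,|v_r| ~\ge~ \ip{y_r}{v_r} ~=~ a + b\tau_r + \oo(\tau_r) ~\ge~ 2\kappa\tau_r + \oo(\tau_r).
\]
Since $|v_r| \to 1$, the claimed bound follows. In particular, $|y_r| > \e_r$ for all large $r$, so $f$ is not Goldstein flat at $0$.
\finpf

The function $f(x) = \kappa|x|^2$ shows that the constant $2\kappa$ cannot be improved. The regularity assumption, on the other hand, can be relaxed.

\begin{cor}[Weaker regularity] \label{weaker}
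Theorem \ref{main} remains true if regularity is replaced by the following condition: for each unit vector $d$, the active gradients $\nabla f_i(\bar x)$ that are orthogonal to $d$ form an affinely independent list.
\end{cor}

\pf
Regularity served only to solve (\ref{common}). If $a = 0$, then the vectors $g_i$, for $i \in J$, are affinely independent, so (\ref{common}) still has a solution and the proof is unchanged. If $a \ne 0$, take $w = 0$. The two expansions then give $f(\tau d) = a\tau + \OO(\tau^2)$, which forces $a > 0$, and $\ip{y_r}{d} = a + \OO(\tau_r)$, which forces $|y_r|/\tau_r \to \infty$.
\finpf

Regular lists satisfy this condition, by the proof of Lemma \ref{equalize}. Our last example shows that the converse fails, and that the condition cannot simply be dropped.

\begin{exa}[Two irregular lists] \mbox{} \\
{\rm
The function $\max\{x_1^2,x_1\} + |x_2|$ on $\R^2$ grows quadratically at $0$, where its four pieces have gradients
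\[
(1,1), \quad (1,-1), \quad (0,-1), \quad (0,1).
\]
This ordering is weakly feasible, using $d = (1,0)$, and its first and third differences are parallel, so the list is not regular. However, the four vectors are distinct and no three are collinear, so Corollary \ref{weaker} excludes flatness.

By contrast, the function $\max\{|x|^2, 2x_2, -2x_2\}$ grows quadratically at $0$ but is Goldstein flat there \cite[Example 4.7]{lewis-pirani}. For $d = (1,0)$, system (\ref{common}) requires $2 = 2w_2 = -2w_2$, so no suitable parabola exists.
}
\end{exa}

\end{document}
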